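\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{xspace}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ltwo}[1]{\|#1\|_{L^2}}
\newcommand{\lfour}[1]{\|#1\|_{L^4}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\xs}{x_\star}
\newcommand{\cs}{c_\star}
\newcommand{\erm}{x^{\mathrm{erm}}}
\newcommand{\algo}{\textsc{SteerTos}\xspace}
\newcommand{\Read}{\textsc{Read}}
\DeclareMathOperator*{\argmin}{arg\,min}

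\title{Steered Three Operator Splitting: Matching Strongly Convex\\ Empirical Risk Minimization in One Pass}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic Three Operator Splitting (TOS) minimizes an expected loss plus two convex proximal terms in one pass over $T$ samples. Its output, however, can differ from the empirical risk minimizer (ERM) by order $1/\sqrt{T}$, which is as large as the statistical error. We propose a variant, \algo, that ends within $\mathcal{O}(\log T/T)$ of the ERM of the same samples, in root mean square. It evaluates one gradient per sample, makes $\mathcal{O}(T)$ proximal calls, and stores a constant number of vectors. The bound is dimension-free. It holds for a known and sufficiently large $T$, for smooth and strongly convex sample losses with a Lipschitz population Hessian and four noise moments, provided that one proximal term is Lipschitz or both are indicators of linearly regular sets. Neither strict complementarity nor an active manifold is needed. We prove that $\log T/T$ is optimal among methods that see one gradient of each sample, and that such methods cannot beat $T^{-3/4}$ without knowing $T$. The analysis also gives a first-order expansion for nonsmooth sample losses whose expectation is smooth and strongly convex.
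\end{abstract}

\section{Introduction}

This paper concerns stochastic convex problems with three terms,
\begin{equation}\label{eq:problem}
\min_{x\in\R^n}\quad \phi(x):=f(x)+g(x)+h(x),\qquad f(x):=\E_\xi \tilde f(x,\xi).
\end{equation}
The losses $\tilde f(\cdot,\xi):\R^n\to\R$ are convex. The terms $g,h:\R^n\to\R\cup\{+\infty\}$ are closed and convex, their domains intersect, and each is accessed through its own prox-operator. Order constraints, overlapping group penalties, and sparse and low-rank models all fit this template.

Given independent samples $\xi_1,\dots,\xi_T$, the estimator that one usually intends to compute is the empirical risk minimizer (ERM),
\begin{equation}\label{eq:erm}
\erm_T\in\argmin_{x\in\R^n}\ f_T(x)+g(x)+h(x),\qquad f_T(x):=\frac1T\sum_{t=1}^T\tilde f(x,\xi_t).
\end{equation}
The risk bounds and limit laws that justify a choice of $g$ and $h$ are typically statements about this point. For smooth and strongly convex losses, it comes with two scales. Its distance to the solution of \eqref{eq:problem} is $\mathcal{O}(1/\sqrt T)$, and replacing one sample moves it by $\mathcal{O}(1/T)$.

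Three Operator Splitting (TOS, \citealp{davis2017three}) is a natural way to avoid storing the data and solving \eqref{eq:erm}. \citet{yurtsever2021three} proved that TOS works with subgradients and stochastic gradients, and that one pass attains the optimal worst-case rate for convex losses. Such a rate leaves a basic question open: \emph{how much of the intended estimator is lost by using a one-pass splitting method?} For plain stochastic TOS, the discrepancy can be of the same order as the statistical error (Proposition~\ref{prop:plain}). We show that a different choice of gradient query points reduces it to the scale of a single sample, times a logarithm that cannot be avoided.

\medskip\noindent
\textbf{Contributions.} Our upper bounds assume that $f$ is smooth and strongly convex, that its Hessian and the noise are H\"older continuous at the solution, that the noise has four moments, and that $g$ and $h$ satisfy a multiplier bound. Section~\ref{sec:setting} makes these conditions precise. The horizon $T$ must be known and must exceed a polynomial in the condition number and the multiplier constant.

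Section~\ref{sec:steer} presents \algo. Theorem~\ref{thm:main} shows that its output equals the minimizer of $\phi$ tilted by the average gradient noise, up to an explicit dimension-free remainder. For smooth and strongly convex sample losses with a Lipschitz population Hessian, this places the output within $\mathcal{O}(\log T/T)$ of $\erm_T$. For nonsmooth losses such as ridge-regularized absolute deviation with a regular noise density, the remainder is $\mathcal{O}(T^{-3/4})$. The expansion also identifies the limit law of the output, including the non-Gaussian laws that arise when strict complementarity fails.

Section~\ref{sec:lower} gives lower bounds for methods that see one gradient per sample. The rate $\log T/T$ cannot be improved, even when $n=1$ and $g=h=0$. If the queries do not depend on the horizon, the error is $\Omega(T^{-3/4})$ at some time between $T/2$ and $T$. For deterministic methods with $N\ge C\sqrt T\log T$ proximal calls, on a smooth class with fixed constants, the minimax distance to the ERM is $\Theta(\log T/T+1/N)$.

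\medskip\noindent
\textbf{Notation.} The solution of \eqref{eq:problem} is $\xs$, and $\norm{\cdot}$ is the Euclidean norm. For a random vector $X$, let $\norm{X}_{L^p}:=(\E\norm{X}^p)^{1/p}$. We write $\prox_g(c):=\argmin_x\{g(x)+\frac12\norm{x-c}^2\}$. The oracle returns a measurable selection $\tilde\nabla f(x,\xi)\in\partial\tilde f(x,\xi)$, and its noise $\omega(x,\xi):=\tilde\nabla f(x,\xi)-\nabla f(x)$ has mean zero. The letters $C$ and $c_0$ denote positive absolute constants. We write $a\lesssim a'$ if $a\le C\kappa^Ca'$, where $\kappa$ is the condition number defined below.

\section{Background and related work}\label{sec:related}

With a direction $u_t$ and a step-size $\gamma_t$, one iteration of TOS is
\begin{equation}\label{eq:tos}
z_t=\prox_{\gamma_tg}(y_t),\qquad x_t=\prox_{\gamma_th}(2z_t-y_t-\gamma_tu_t),\qquad y_{t+1}=y_t-z_t+x_t .
\end{equation}

\emph{Stochastic splitting.} \citet{yurtsever2021three} take $u_t$ to be a stochastic subgradient at $z_t$ and prove an $\mathcal{O}(1/\sqrt T)$ bound in function value. For smooth and strongly convex $f$, \citet{yurtsever2016stochastic} obtain a mean squared distance of $\mathcal{O}(1/T)$ to $\xs$. \citet{cortild2026stochastic} remove the uniform variance bound from the analysis of stochastic TOS. These results do not locate the iterates below the statistical scale. Variance-reduced TOS \citep{pedregosa2019proximal} does solve \eqref{eq:erm}, by revisiting the samples.

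\emph{Efficiency without regularizers.} For $g=h=0$, averaged stochastic gradient descent has the same limit law as the ERM \citep{polyak1992acceleration}. In the non-asymptotic analysis of \citet{bach2011non}, the remainder is of order $T^{-2/3}$ for the best polynomial step-size. \citet{frostig2015competing} and \citet{li2022root} match the leading term of the risk of the ERM, and the latter also obtain fast higher-order terms. Their methods evaluate samples at two points. Their theorems compare risks, whereas we bound the distance between two estimators on the same data. We know of no earlier $\mathcal{O}(\log T/T)$ bound on this distance with one gradient per sample and $\mathcal{O}(n)$ memory, even for $g=h=0$.

\emph{Efficiency with one proximal term.} The limit theory of constrained ERM is classical \citep{king1993asymptotic,geyer1994asymptotics}. \citet{duchi2021asymptotic} prove a local minimax bound for regular constrained problems and attain it with a Riemannian method. \citet{davis2024asymptotic} show that averaged stochastic forward-backward iterations are asymptotically optimal. Both works rely on strict complementarity and an active manifold. Strict complementarity fails in a basic situation: in a well-specified model $\nabla f(\xs)=0$, so an active inequality constraint carries no multiplier. \citet{khamaru2024stochastic} gives instance-dependent bounds for a variance-reduced method under convex constraints, up to constant and logarithmic factors. All three works treat the constraints or regularizers jointly rather than by splitting.

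\emph{Origins of the techniques.} Querying an extrapolated point, so that an average of old gradients estimates the gradient at the current iterate, is the implicit gradient transport of \citet{arnold2019reducing}; see also \citet{cutkosky2020momentum}. Geometrically growing batches are standard \citep{friedlander2012hybrid}. Our main idea is to apply transport only at the end of the pass, with batches that \emph{shrink} geometrically. We also show that this phase is globally stable in the presence of inexact proximal steps. The logarithm in our lower bound comes from the logarithmic design cost in stochastic approximation, which goes back to \citet{lai1979adaptive}. The bound on proximal calls adapts the chain construction of \citet{arjevani2015communication} and \citet{woodworth2016tight}.

\section{TOS for the Strongly Convex Setting}\label{sec:setting}

We first observe that tuning and averaging \eqref{eq:tos} in the usual way does not recover the ERM, even when the method starts at the solution.

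\begin{proposition}\label{prop:plain}
Let $n=1$, $\tilde f(x,\xi)=\frac12(x-\xi)^2$ with $\xi\sim\mathcal N(0,1)$, $g=0$, and let $h$ be the indicator of $[0,\infty)$. Run \eqref{eq:tos} from $y_0=0$ with one fresh sample gradient at $z_t$ per iteration. Use any deterministic step-sizes in $(0,1]$, and let $\bar x_T$ be any deterministic nonnegative combination of the iterates. Both choices may depend on $T$. Then $\sqrt T(\bar x_T-\erm_T)$ does not converge to zero in probability.
\end{proposition}

Our positive results use three assumptions.

\begin{assumption}\label{as:basic}
The function $f$ is $\mu$-strongly convex and $L$-smooth, and $\kappa:=L/\mu$. For all $x$, the noise satisfies $\lfour{\omega(x,\xi)}\le\sigma+L\norm{x-\xs}$.
\end{assumption}

\begin{assumption}\label{as:holder}
There are a matrix $H$, exponents $\nu,\beta\in(0,1]$ and constants $M,\ell\ge0$ such that, for all $x$,
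\begin{align*}
\norm{\nabla f(x)-\nabla f(\xs)-H(x-\xs)}&\le M\norm{x-\xs}^{1+\nu},\\
\ltwo{\omega(x,\xi)-\omega(\xs,\xi)}&\le\ell\norm{x-\xs}^{\beta}.
\end{align*}
\end{assumption}

\begin{assumption}\label{as:mult}
There are $U,\Upsilon\ge0$ such that, for all $x$, every $w\in\partial(g+h)(x)$ admits a vector $v\in\partial g(x)$ with $w-v\in\partial h(x)$ and $\norm v\le U+\Upsilon\norm w$.
\end{assumption}

\begin{remark}
If $g$ is $G$-Lipschitz, Assumption~\ref{as:mult} holds with $(U,\Upsilon)=(G,0)$ for every $h$. If $h$ is $G$-Lipschitz, it holds with $(G,1)$. It holds with $U=0$ for indicators of linearly regular sets, meaning that
\[
\dist(\cdot,\mathcal G\cap\mathcal H)\le\Upsilon\big(\dist(\cdot,\mathcal G)+\dist(\cdot,\mathcal H)\big).
\]
Indeed, a unit normal to $\mathcal G\cap\mathcal H$ at $x$ is a subgradient of the left side. Both sides vanish at $x$, so it is also a subgradient of the right side, and the sum rule applies. Intersecting polyhedra are linearly regular. So are sets with a bounded intersection whose relative interiors meet \citep{bauschke1999strong}.
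\end{remark}

For a starting point $y_0$, define
\begin{equation}\label{eq:defs}
\begin{gathered}
F(x):=x-\tfrac1L\nabla f(x),\qquad P:=\prox_{(g+h)/L},\qquad \cs:=F(\xs),\\
D:=\norm{y_0-\xs}+\frac{\sigma+U+\Upsilon\norm{\nabla f(\xs)}}{\mu}.
\end{gathered}
\end{equation}
Then $\xs=P(\cs)$. We cannot evaluate $P(c)$, so we approximate it by applying TOS to $\frac12\norm{x-c}^2+g(x)/L+h(x)/L$. Starting from $z_0=c$ and $v_0=0$, iterate
\begin{equation}\label{eq:inner}
\begin{aligned}
x_k&=\prox_{h/(kL)}\big(z_{k-1}-\tfrac1k(v_{k-1}+z_{k-1}-c)\big),\\
z_k&=\prox_{g/(kL)}\big(x_k+\tfrac1kv_{k-1}\big),\qquad v_k=v_{k-1}+k(x_k-z_k),
\end{aligned}
\end{equation}
and set $P_K(c):=z_K$. This is a version of the decreasing-step scheme that \citet{davis2017three} give for strongly convex problems. Appendix~\ref{app:prelim} contains a short proof of the following bound.

\begin{lemma}\label{lem:inner}
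Under Assumptions~\ref{as:basic} and~\ref{as:mult}, $\norm{P_K(c)-P(c)}\le(D+\Upsilon\norm{c-\cs})/K$ for all $c\in\R^n$ and $K\ge1$.
\end{lemma}

\section{TOS with Steered Queries}\label{sec:steer}

Let $q_t$ be the point at which sample $\xi_t$ is evaluated. After $t$ samples, \algo retains the two averages
\begin{equation}\label{eq:averages}
m=\frac1t\sum_{i=1}^tq_i\qquad\text{and}\qquad c=\frac1t\sum_{i=1}^t\Big(q_i-\frac1L\tilde\nabla f(q_i,\xi_i)\Big).
\end{equation}
If the queries are close to $\xs$, then $c$ is close to $m-\nabla f_t(m)/L$. The equation $m=P(c)$ is then almost the optimality condition of the ERM. We choose the last queries in order to enforce this equation.

The routine $\Read(q,b)$ evaluates the next $b$ samples at $q$ and updates $t$, $m$ and $c$ according to \eqref{eq:averages}. It returns $q-u/L$, where $u$ is the mean of these $b$ subgradients. The schedule is given by
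\begin{equation}\label{eq:schedule}
R:=\lceil4\kappa\rceil,\qquad B_k:=2^k\lceil64\kappa^2\rceil,\qquad J:=\max\Big\{k: B_k\le\frac{T}{480\kappa^2}\Big\}.
\end{equation}
The only free parameter is the final batch size $B=B_{k_0}$, where $0\le k_0\le J$. The default is $k_0=0$.

\begin{algorithm}[t]
\caption{Steered Three Operator Splitting (\algo)}\label{alg:steer}
\begin{algorithmic}
\STATE \textbf{Input:} initial point $y_0$, horizon $T$, constants $\mu$ and $L$, index $k_0$
\STATE $q=y_0$
\FOR{$k=0,1,\dots,J$, each value repeated $R$ times,}
\STATE $q=P_{\lceil\sqrt T\rceil}\big(\Read(q,B_k)\big)$ \hfill\COMMENT{approach phase}
\ENDFOR
\STATE $\Read\big(q,\ T-R\sum_{k=0}^JB_k-R\sum_{k=k_0}^JB_k\big)$ \hfill\COMMENT{middle batch}
\FOR{$k=J,J-1,\dots,k_0$, each value repeated $R$ times,}
\STATE $p=P_{\lceil T/\sqrt{B_k}\rceil}(c)$ \hfill\COMMENT{steering phase}
\STATE $\Read\big(m+\frac{t+B_k}{B_k}(p-m),\ B_k\big)$ \hfill\COMMENT{afterwards $m=p$}
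\ENDFOR
\STATE \textbf{Return:} $\hat x_T=P_{\lceil T/\sqrt B\rceil}(c)$
\end{algorithmic}
\end{algorithm}

We describe the output through the tilted problem. Define
\[
S(e):=\argmin_{x\in\R^n}\{\phi(x)+\ip ex\}\qquad\text{and}\qquad\zeta_T:=\frac1T\sum_{t=1}^T\omega(\xs,\xi_t).
\]
If the noise does not depend on $x$, then $S(\zeta_T)$ is exactly the ERM.

\begin{theorem}\label{thm:main}
Consider Problem~\eqref{eq:problem} under Assumptions~\ref{as:basic}--\ref{as:mult}, and let $T\ge2^{15}\kappa^2(\kappa^2+\Upsilon^2)$. Algorithm~\ref{alg:steer} evaluates one subgradient of each sample, stores $\mathcal{O}(1)$ vectors, and calls each prox-operator at most $C\kappa(T/\sqrt B+\sqrt T\log T)$ times. For $k_0=0$, this count is $\mathcal{O}(T)$. The output satisfies
\begin{equation}\label{eq:main}
\ltwo{\hat x_T-S(\zeta_T)}\lesssim\frac1T\Bigg(D\sqrt B+\frac{MD^{1+\nu}}{\mu}\sum_{t=1}^Tt^{-\frac{1+\nu}2}+\frac{\ell D^\beta}{\mu}\Big(\sum_{t=1}^Tt^{-\beta}\Big)^{1/2}\Bigg).
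\end{equation}
\end{theorem}

\begin{proof}[Proof sketch]
Late in the pass, the noise in a batch of size $b$ moves $c$ by about $\sqrt b/T$. Moving $m$ by the same amount with the next batch requires a query at distance about $1/\sqrt b$ from $m$. As the batches shrink, the residual $m-P(c)$ therefore falls to $\sqrt B/T$, while the queries move away from $\xs$. The price of these distant queries is the error from linearizing $\nabla f$. For $\nu=1$, one batch contributes $(b/T)(1/\sqrt b)^2=1/T$, whatever its size, and there are $\mathcal{O}(\kappa\log T)$ batches. Appendices~\ref{app:bounded} and~\ref{app:convergence} give the full proof.
\end{proof}

For smooth sample losses, we can replace $S(\zeta_T)$ by the ERM itself.

\begin{corollary}\label{cor:erm}
In the setting of Theorem~\ref{thm:main}, let $\nu=\beta=1$. Suppose that, almost surely, $\tilde f(\cdot,\xi)$ is differentiable and $\omega(\cdot,\xi)$ is $\ell$-Lipschitz. Let $\mathcal E$ be the event that $f_T$ is $(\mu/2)$-strongly convex. Then
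\[
\ltwo{(\hat x_T-\erm_T)\mathbf 1_{\mathcal E}}\lesssim\frac1T\Big(D\sqrt B+\frac{MD^2}{\mu}\log T+\frac{\ell D}{\mu}\sqrt{\log T}\Big).
\]
\end{corollary}

The event $\mathcal E$ is certain if every sample loss is $\mu$-strongly convex. In that case, by the triangle inequality, any root mean square error bound for the ERM holds for \algo with the same constant, up to an additive $\mathcal{O}(\log T/T)$ when $k_0=0$. This term is uniform over all $g$ and $h$ with bounded $D$ and $\Upsilon$, so the regularization weights may depend on $T$.

\begin{remark}
Theorem~\ref{thm:main} does not need smooth sample losses. Take $\xi=(a,y)$ and $\tilde f(x,\xi)=|y-\ip ax|+\frac\mu2\norm x^2$. Suppose that $a$ is bounded and that the conditional densities of $y$ are uniformly bounded and uniformly Lipschitz. The residuals at $x$ and $\xs$ have different signs with probability $\mathcal{O}(\norm{x-\xs})$, so $\nu=1$ and $\beta=1/2$. The remainder in \eqref{eq:main} is then $\mathcal{O}(T^{-3/4})$ for $k_0=0$. This is the exponent in the Bahadur representation of a sample quantile \citep{kiefer1967bahadur}.
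\end{remark}

\begin{corollary}\label{cor:limit}
Fix a problem satisfying Assumptions~\ref{as:basic}--\ref{as:mult}, take $k_0=0$, and let $Z$ be a centered Gaussian vector with the covariance of $\omega(\xs,\xi)$. If $S$ has directional derivatives $S'(0;\cdot)$ at zero, then
\[
\sqrt T(\hat x_T-\xs)\to S'(0;Z)\ \text{ in distribution},\qquad T\,\E\norm{\hat x_T-\xs}^2\to\E\norm{S'(0;Z)}^2 .
\]
Two cases are of particular interest.

\emph{(i).} If $S$ is differentiable at zero, the limit is the Gaussian vector $\nabla S(0)Z$.

\emph{(ii).} If $g+h$ is the indicator of a set $\mathcal C$ and $\nabla f(\xs)=0$, the directional derivatives exist. The limit is the minimizer of $\frac12\ip d{Hd}+\ip Zd$ over the tangent cone of $\mathcal C$ at $\xs$.
\end{corollary}

The law in (i) is the one that \citet{duchi2021asymptotic} and \citet{davis2024asymptotic} show to be locally minimax optimal under their regularity conditions. Case (ii) includes the example of Proposition~\ref{prop:plain}.

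\begin{remark}
The method does not use $\sigma$, $H$, $M$, $\ell$, $\nu$, $\beta$, $U$ or $\Upsilon$. If $\mu$ and $L$ are unknown, one can use $L=1/\mu=a_T$ for a sufficiently slowly diverging sequence $a_T$. The theorem then applies for large $T$, and the bound loses a power of $a_T$. Note also that the steering queries may violate the constraints. This is why we require losses defined on all of $\R^n$.
\end{remark}

\section{Lower Bounds}\label{sec:lower}

A \emph{one-pass method} chooses each $q_t$ from its earlier observations and possibly a random seed. It sees $\tilde\nabla f(q_t,\xi_t)$ and nothing else about $\xi_t$. Its memory and computation are unrestricted.

Let $\mathcal F$ be the following class of scalar problems: $g=h=0$ and $\tilde f(x,\xi)=f(x)+\xi x$ with $\xi\sim\mathcal N(0,1)$, where $\frac12\le f''\le\frac32$, $f''$ is $1$-Lipschitz, and $|\xs|\le2$.

\begin{theorem}\label{thm:lower}
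There are absolute constants $c_0>0$ and $T_0$ such that the following hold for all $T\ge T_0$.

\emph{(i).} For every one-pass method, some problem in $\mathcal F$ has $\ltwo{\hat x_T-\erm_T}\ge c_0\log T/T$.

\emph{(ii).} Suppose that a one-pass method produces estimates $\hat x_t$ for all $t\le T$ from a single sequence of queries. Then, for some $t\in[T/2,T]$, some problem in $\mathcal F$ has $\ltwo{\hat x_t-\erm_t}\ge c_0T^{-3/4}$.

\emph{(iii).} Consider a deterministic method that makes at most $N$ proximal calls, in dimension $n\ge3N+3$. There is a noiseless problem with $\nabla^2f=I$, $1$-Lipschitz $g$ and $h$, and $\norm{\xs}\le1$ on which $\norm{\hat x_T-\erm_T}\ge1/(3N+3)$.
\end{theorem}

\begin{proof}[Proof sketch]
For (i), no method knows $\xs$ to better than $1/\sqrt t$ at time $t$. Its squared query errors therefore add up to order $\log T$ at least. A small perturbation of $f'$ near $\xs$ converts this sum into a shift of the ERM, and $T$ observations cannot reliably detect the perturbation. For (ii), widely spread queries suffer from the same effect. Tightly concentrated queries can neither follow the recent noise nor reveal the curvature. Part (iii) uses a chain of hidden directions. The proofs are in Appendix~\ref{app:lower}.
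\end{proof}

These bounds determine the minimax rate. Consider all problems, in all dimensions, that satisfy the hypotheses of Corollary~\ref{cor:erm} with $\mu$-strongly convex sample losses and
\[
\mu=\tfrac12,\quad L=\tfrac32,\quad\sigma=2,\quad M=\ell=U=1,\quad\Upsilon=0,\quad y_0=0,\quad\norm{\xs}\le2 .
\]
This class contains every instance in Theorem~\ref{thm:lower}. Given a budget $N\ge C\sqrt T\log T$, take the smallest $k_0$ for which the call bound in Theorem~\ref{thm:main} fits the budget. Then $\sqrt B/T=\mathcal{O}(1/T+1/N)$. For large $T$, the best root mean square distance to the ERM that a deterministic one-pass method can guarantee on this class is therefore
\[
\Theta\Big(\frac{\log T}{T}+\frac1N\Big).
\]

\section{Conclusions}

We showed that, for smooth and strongly convex losses under Assumptions~\ref{as:basic}--\ref{as:mult} with a Lipschitz Hessian, one pass of a splitting method can reproduce the ERM up to $\mathcal{O}(\log T/T)$. With one gradient per sample, this order is optimal and requires knowledge of the horizon. Our contribution is theoretical, and we have not tested the method numerically.

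Several questions remain. (i) We did not optimize the dependence on $\kappa$, and the guarantee starts only when $T$ is of order $\kappa^4$. The best threshold is unknown. (ii) It would be useful to replace global strong convexity by a local growth condition on $\phi$. (iii) We do not know whether the exponent $3/4$ in Theorem~\ref{thm:lower}(ii) is attainable, or whether \eqref{eq:main} is optimal for $\nu<1$ or $\beta<1$.

\appendix

\section{Preliminaries}\label{app:prelim}

We use the following standard facts. A prox-operator $Q$ is firmly non-expansive:
\[
\norm{Qa-Qa'}^2\le\ip{Qa-Qa'}{a-a'},
\]
or equivalently,
\[
\norm{Qa-Qa'}^2+\norm{(a-Qa)-(a'-Qa')}^2\le\norm{a-a'}^2 .
\]
Under Assumption~\ref{as:basic}, $F$ is $(1-1/\kappa)$-Lipschitz and $S$ is $(1/\mu)$-Lipschitz. Moreover, $S(e)$ is the fixed point of the contraction $x\mapsto P(F(x)-e/L)$. Hence
\begin{equation}\label{eq:errorbound}
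\norm{x-S(e)}\le\kappa\,\norm{x-P(F(x)-e/L)}\qquad\text{for all }x,e .
\end{equation}

\begin{lemma}\label{lem:batch}
Let $q$ depend only on earlier samples, and let $s=\Read(q,b)$ with $b\ge64\kappa^2$. Then
\begin{align}
\lfour{s-F(q)}&\le\frac{2D}{\sqrt b}+\frac1{4\kappa}\lfour{q-\xs},\label{eq:noise}\\
\lfour{s-\cs}&\le\frac{2D}{\sqrt b}+\Big(1-\frac3{4\kappa}\Big)\lfour{q-\xs}.\label{eq:forward}
\end{align}
\end{lemma}

\begin{proof}
For i.i.d.\ centered vectors $X_1,\dots,X_b$, expanding the fourth power gives
\[
\E\Big\|\sum_iX_i\Big\|^4\le b\,\E\norm{X_1}^4+3b(b-1)(\E\norm{X_1}^2)^2\le3b^2\,\E\norm{X_1}^4 .
\]
Apply this conditionally on $q$. Since $\sigma/L\le D$, Assumption~\ref{as:basic} yields $\lfour{s-F(q)}\le2(D+\lfour{q-\xs})/\sqrt b$, which implies \eqref{eq:noise}. Adding $\lfour{F(q)-\cs}\le(1-1/\kappa)\lfour{q-\xs}$ gives \eqref{eq:forward}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:inner}}

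Let $p=P(c)$, so that $L(c-p)\in\partial(g+h)(p)$. Assumption~\ref{as:mult} provides $\bar v$ with
\[
L\bar v\in\partial g(p),\qquad L(c-p-\bar v)\in\partial h(p),\qquad\norm{\bar v}\le U/L+\Upsilon\norm{c-p}.
\]
Fix $k$ and put $\gamma=1/k$. The inclusions say that
\[
p=\prox_{\gamma h/L}\big(p-\gamma(\bar v+p-c)\big)=\prox_{\gamma g/L}(p+\gamma\bar v).
\]
Write $X_k=x_k-p$, $Z_k=z_k-p$ and $V_k=v_k-\bar v$. Firm non-expansivity of the two steps in \eqref{eq:inner} gives
\[
\norm{X_k}^2\le\ip{X_k}{(1-\gamma)Z_{k-1}-\gamma V_{k-1}},\qquad
\norm{Z_k}^2+\gamma^2\norm{V_k}^2\le\norm{X_k+\gamma V_{k-1}}^2 .
\]
Expand the last square and use the first inequality on the cross term:
\begin{align*}
\norm{Z_k}^2+\gamma^2\norm{V_k}^2&\le2(1-\gamma)\ip{X_k}{Z_{k-1}}-\norm{X_k}^2+\gamma^2\norm{V_{k-1}}^2\\
&\le(1-\gamma)^2\norm{Z_{k-1}}^2+\gamma^2\norm{V_{k-1}}^2 .
\end{align*}
Multiplying by $k^2$ shows that $k^2\norm{Z_k}^2+\norm{V_k}^2$ is non-increasing. Thus $\norm{Z_K}\le\norm{\bar v}/K$. Finally, $I-P$ is non-expansive, so $\norm{c-p}\le\norm{\nabla f(\xs)}/L+\norm{c-\cs}$. This gives $\norm{\bar v}\le D+\Upsilon\norm{c-\cs}$. \qed

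\section{Boundedness Guarantees}\label{app:bounded}

The condition on $T$ in Theorem~\ref{thm:main} ensures $J\ge0$. Together with \eqref{eq:schedule} and $R\le5\kappa$, it also gives
\begin{equation}\label{eq:facts}
\frac{\Upsilon}{\sqrt T}\le\frac1{32\kappa},\qquad B_J>\frac T{960\kappa^2},\qquad
R\sum_{k=0}^JB_k\le\frac T{48\kappa},\qquad R\sum_{k=0}^J\sqrt{B_k}\le\sqrt T .
\end{equation}
In particular, the middle batch has at least $T/2$ samples. Put $\rho:=1-1/(2\kappa)$ and note that $\rho^R\le1/4$. A \emph{stage} is a group of $R$ consecutive rounds with the same $k$. By Lemmas~\ref{lem:inner} and~\ref{lem:batch} and induction, all iterates have finite fourth moments.

\begin{theorem}\label{thm:bounded}
In the setting of Theorem~\ref{thm:main}, every call $\Read(q,b)$ satisfies
\begin{equation}\label{eq:queries}
\lfour{q-\xs}\lesssim D/\sqrt b ,
\end{equation}
and the final averages satisfy
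\begin{equation}\label{eq:residual}
\lfour{\hat x_T-m}+\lfour{m-P(c)}\lesssim D\sqrt B/T .
\end{equation}
\end{theorem}

\begin{proof}
We divide the proof into three parts.

\medskip\noindent
\textbf{Part 1: the approach phase and the middle batch.} Consider a round $q^+=P_K(s)$ with $s=\Read(q,b)$ and $K\ge\sqrt T$. By Lemma~\ref{lem:inner}, \eqref{eq:forward} and \eqref{eq:facts},
\[
\lfour{q^+-\xs}\le\Big(1+\frac{\Upsilon}{\sqrt T}\Big)\lfour{s-\cs}+\frac D{\sqrt T}\le\rho\,\lfour{q-\xs}+\frac{4D}{\sqrt b}.
\]
Let $E_k$ be the value of $\lfour{q-\xs}$ at the start of stage $k$. Then $E_0\le D$ and
\[
E_{k+1}\le E_k/4+8\kappa D/\sqrt{B_k}.
\]
Induction gives $E_k\le18\kappa D/\sqrt{B_k}$. Every point of stage $k$, including its end point, therefore has error at most $26\kappa D/\sqrt{B_k}$. This proves \eqref{eq:queries} in the approach phase. Since $T\lesssim B_J$, it also proves \eqref{eq:queries} for the middle batch.

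Let $m_0,c_0$ denote the averages after the middle batch (in this proof, $c_0$ is an iterate). Each batch so far has weight at most $2b/T$ in these averages, and the sum of $\sqrt b$ over these batches is at most $2\sqrt T$. Thus \eqref{eq:queries} and \eqref{eq:forward} give
\begin{equation}\label{eq:A0}
A_0:=\lfour{m_0-\xs}+\lfour{c_0-\cs}\lesssim D/\sqrt T .
\end{equation}

\medskip\noindent
\textbf{Part 2: stability of the steering phase.} Number the steering rounds $j=0,\dots,I-1$. Round $j$ starts from $(m_j,c_j)$ and calls $s_j=\Read(q_j,b_j)$. Let $\alpha_j$ be $b_j$ divided by the number of samples read at the end of this round, so $b_j/T\le\alpha_j\le2b_j/T$. Put $b_I:=B$ and $m_{I+1}:=\hat x_T$. By construction,
\[
m_{j+1}-m_j=\alpha_j(q_j-m_j),\qquad c_{j+1}-c_j=\alpha_j(s_j-c_j)\qquad(j<I),
\]
and $m_{j+1}=P_{\lceil T/\sqrt{b_j}\rceil}(c_j)$ for all $j\le I$. Define
\[
\delta_j:=\lfour{m_{j+1}-m_j},\qquad A:=\max_{0\le j\le I}\big(\lfour{m_j-\xs}+\lfour{c_j-\cs}\big).
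\]
The first identity above and Lemma~\ref{lem:inner} give
\begin{equation}\label{eq:qj}
\lfour{q_j-\xs}\le A+\frac{\delta_j}{\alpha_j},\qquad\lfour{m_{j+1}-P(c_j)}\le\frac{\sqrt{b_j}}T(D+\Upsilon A).
\end{equation}
We now decompose
\[
c_{j+1}-c_j=\alpha_j\big(F(q_j)-F(m_j)\big)+\alpha_j\big(F(m_j)-c_j\big)+\alpha_j\big(s_j-F(q_j)\big).
\]
In $L^4$, the first term is at most $(1-1/\kappa)\delta_j$, however far the query is extrapolated. The second is at most $\alpha_jA$, because $F(\xs)=\cs$. By \eqref{eq:noise} and \eqref{eq:qj}, the third is at most $2\alpha_jD/\sqrt{b_j}+(\alpha_jA+\delta_j)/(4\kappa)$. Therefore
\[
\lfour{c_{j+1}-c_j}\le\rho\,\delta_j+\big(3b_jA+4\sqrt{b_j}\,D\big)/T .
\]
Since $P$ is non-expansive and $b_{j+1}\le b_j$, \eqref{eq:qj} also yields
\[
\delta_{j+1}\le\lfour{c_{j+1}-c_j}+2\sqrt{b_j}(D+\Upsilon A)/T .
\]
Combining these bounds, for $j<I$ we have
\begin{equation}\label{eq:recursion}
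\max\big\{\delta_{j+1},\lfour{c_{j+1}-c_j}\big\}\le\rho\,\delta_j+r_j,\qquad r_j:=\frac{3b_jA+\sqrt{b_j}\,(6D+2\Upsilon A)}T .
\end{equation}
The first steering round uses at least $\sqrt T$ inner iterations. Lemma~\ref{lem:inner} and \eqref{eq:A0} then give $\delta_0\le2A_0+D/\sqrt T\lesssim D/\sqrt T$.

Let $\bar\delta_0=\delta_0$ and $\bar\delta_{j+1}=\rho\bar\delta_j+r_j$. Then $\bar\delta_{j+1}$ bounds the left side of \eqref{eq:recursion}, and $\sum_j\bar\delta_j\le2\kappa(\delta_0+\sum_jr_j)$. Summing the increments of $m_j$ and $c_j$, we obtain
\[
A\le A_0+4\kappa\delta_0+4\kappa\sum_{j<I}r_j .
\]
By \eqref{eq:facts},
\[
4\kappa\sum_{j<I}r_j\le\frac A4+\frac{24\kappa D}{\sqrt T}+\frac{8\kappa\Upsilon A}{\sqrt T}\le\frac A2+\frac{24\kappa D}{\sqrt T}.
\]
Since $A$ is finite, we conclude that $A\lesssim D/\sqrt T$.

\medskip\noindent
\textbf{Part 3: decay of the residual.} The bound on $A$ gives $\Upsilon A\lesssim D$ and $r_j\lesssim\sqrt{b_j}D/T$. We also have $\delta_0\lesssim\sqrt{B_J}D/T$. Hence there is a number $\Gamma\lesssim D/T$ with $\delta_0\le\Gamma\sqrt{B_J}$ and $2\kappa r_j\le\Gamma\sqrt{b_j}/4$ for all $j$.

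Suppose that $\delta_j\le\Gamma\sqrt{B_k}$ at the start of the stage with batch size $B_k$. By \eqref{eq:recursion}, the sequence stays below $\frac54\Gamma\sqrt{B_k}$ during that stage. After its $R$ rounds, the sequence is at most $\frac12\Gamma\sqrt{B_k}\le\Gamma\sqrt{B_k/2}$. By induction over the stages,
\[
\delta_j\lesssim\sqrt{b_j}\,D/T\qquad\text{for }0\le j\le I .
\]
The first inequality in \eqref{eq:qj} now gives \eqref{eq:queries} for the steering phase. Taking $j=I$ and using the second inequality in \eqref{eq:qj} gives \eqref{eq:residual}.
\end{proof}

\section{Convergence Guarantees}\label{app:convergence}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $m,c$ be the final averages, and index the queries by samples as in \eqref{eq:averages}. Define
\[
e:=L\big(F(m)-c\big)=\frac1T\sum_{t=1}^T\tilde\nabla f(q_t,\xi_t)-\nabla f(m).
\]
Then $P(F(m)-e/L)=P(c)$. By \eqref{eq:errorbound} and the Lipschitz continuity of $S$,
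\begin{equation}\label{eq:split}
\norm{\hat x_T-S(\zeta_T)}\le\norm{\hat x_T-m}+\kappa\norm{m-P(c)}+\frac1\mu\norm{e-\zeta_T}.
\end{equation}
The first two terms are controlled by \eqref{eq:residual}.

For the third, let $N(x):=\nabla f(x)-\nabla f(\xs)-H(x-\xs)$. Because $m$ is exactly the mean of the queries, the affine part of $\nabla f$ cancels:
\[
e-\zeta_T=\Big(\frac1T\sum_{t=1}^TN(q_t)-N(m)\Big)+\frac1T\sum_{t=1}^T\big(\omega(q_t,\xi_t)-\omega(\xs,\xi_t)\big).
\]
By Assumption~\ref{as:holder} and Jensen's inequality, the first part has norm at most $\frac{2M}T\sum_t\norm{q_t-\xs}^{1+\nu}$. The second part is an average of martingale differences, since $q_t$ depends only on earlier samples. Using $2+2\nu\le4$ and then \eqref{eq:queries}, we obtain
\begin{align*}
\ltwo{e-\zeta_T}&\le\frac{2M}T\sum_{t=1}^T\lfour{q_t-\xs}^{1+\nu}+\frac\ell T\Big(\sum_{t=1}^T\lfour{q_t-\xs}^{2\beta}\Big)^{1/2}\\
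&\lesssim\frac{MD^{1+\nu}}T\sum_{\text{batches}}b^{1-\frac{1+\nu}2}+\frac{\ell D^\beta}T\Big(\sum_{\text{batches}}b^{1-\beta}\Big)^{1/2}.
\end{align*}
For $a\ge0$ we have $b^{1-a}\le2\sum_{b/2<t\le b}t^{-a}$. Each integer $t$ lies in $(b/2,b]$ for at most $2R+1$ batches. Hence $\sum_{\text{batches}}b^{1-a}\lesssim\sum_{t\le T}t^{-a}$. Substituting into \eqref{eq:split} proves \eqref{eq:main}.

The approach phase uses $R(J+1)\lceil\sqrt T\rceil\le C\kappa\sqrt T\log T$ iterations of \eqref{eq:inner}. The counts in the steering stages form a geometric series. Together with the final step, they sum to at most $C\kappa T/\sqrt B$. The total is $\mathcal{O}(T)$, because $\sqrt B\ge8\kappa$ and $\kappa\le T^{1/4}$. \qed

\subsection{Proof of Corollary~\ref{cor:erm}}

Let $x^\circ=S(\zeta_T)$, $\omega_t=\omega(\xs,\xi_t)$ and $\Delta_t(x)=\omega(x,\xi_t)-\omega_t$. The optimality condition for $x^\circ$ shows that $\frac1T\sum_t\Delta_t(x^\circ)$ is a subgradient of $f_T+g+h$ at $x^\circ$. On $\mathcal E$, strong convexity gives
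\begin{equation}\label{eq:ermgap}
\norm{x^\circ-\erm_T}\le\frac2{\mu T}\Big\|\sum_{t=1}^T\Delta_t(x^\circ)\Big\| .
\end{equation}
We bound this sum with a leave-out argument from the theory of algorithmic stability \citep{bousquet2002stability,feldman2018generalization}. Define
\[
x^{t}=S(\zeta_T-\omega_t/T),\qquad x^{st}=S\big(\zeta_T-(\omega_s+\omega_t)/T\big)\quad(s\ne t).
\]
Since $\norm{x^\circ-x^t}\le\norm{\omega_t}/(\mu T)$, replacing each $\Delta_t(x^\circ)$ by $\Delta_t(x^t)$ changes the sum by at most $\ell\sigma/\mu$ in $L^2$.

The diagonal terms of the new sum satisfy $\E\norm{\Delta_t(x^t)}^2\le\ell^2\sigma^2/(\mu^2T)$. For $s\ne t$, both $\Delta_t(x^t)$ and $\Delta_t(x^{st})$ have mean zero given the samples other than $\xi_t$, while $\Delta_s(x^{st})$ does not depend on $\xi_t$. The same holds with $s$ and $t$ exchanged. Therefore
\[
\E\ip{\Delta_s(x^s)}{\Delta_t(x^t)}=\E\ip{\Delta_s(x^s)-\Delta_s(x^{st})}{\Delta_t(x^t)-\Delta_t(x^{st})}\le\frac{\ell^2\sigma^2}{\mu^2T^2}.
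\]
It follows that $\ltwo{\sum_t\Delta_t(x^\circ)}\le(1+\sqrt2)\ell\sigma/\mu$. By \eqref{eq:ermgap},
\[
\ltwo{(x^\circ-\erm_T)\mathbf 1_{\mathcal E}}\le\frac{5\ell D}{\mu T}.
\]
Adding \eqref{eq:main} completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:limit}}

Since $\nu,\beta>0$, Theorem~\ref{thm:main} shows that $\sqrt T(\hat x_T-S(\zeta_T))\to0$ in $L^2$. The maps $z\mapsto\sqrt T(S(z/\sqrt T)-\xs)$ are $(1/\mu)$-Lipschitz and converge pointwise to $S'(0;\cdot)$. They therefore converge uniformly on compact sets. The vectors $\sqrt T\zeta_T$ converge in distribution to $Z$ and have bounded fourth moments. This proves both limits, and (i) is immediate.

For (ii), fix $z$ and let $d_\tau=(S(\tau z)-\xs)/\tau$, which is bounded as $\tau\downarrow0$. By Assumption~\ref{as:holder}, its optimality condition reads
\[
\ip{Hd_\tau+z+o(1)}{d-d_\tau}\ge0\qquad\text{for all }d\in(\mathcal C-\xs)/\tau .
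\]
These sets increase as $\tau\downarrow0$, and the closure of their union is the tangent cone. Every limit point of $d_\tau$ therefore minimizes $\frac12\ip d{Hd}+\ip zd$ over that cone. The minimizer is unique because $H=\nabla^2f(\xs)\succeq\mu I$, so $d_\tau$ converges to it. \qed

\section{Proofs of the Lower Bounds}\label{app:lower}

\subsection{Proof of Proposition~\ref{prop:plain}}

The iteration reduces to $y_{t+1}=((1-\gamma_t)y_t+\gamma_t\xi_{t+1})_+$, with $z_t=y_t$ and $x_t=y_{t+1}$. Take $T$ even and split the samples into halves $\xi'$ and $\xi''$. Write
\[
\sqrt T\,\bar x_T=\Phi(\xi',\xi''),\qquad\sqrt T\,\erm_T=(W'+W'')_+ ,
\]
where $W',W''\sim\mathcal N(0,1/2)$ are the sums of the two halves divided by $\sqrt T$.

By induction, each iterate is a convex and positively homogeneous function of the samples. Hence $\Phi$ is subadditive and positively homogeneous. If $\xi'=0$, the iterates in the first half are zero, which is their smallest possible value. The update is monotone in $y_t$, so $0\le\Phi(0,\xi'')\le\Phi(\xi',\xi'')$.

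Suppose that $\Phi(\xi',\xi'')-(W'+W'')_+\to0$ in probability. For any $a,\varepsilon>0$, independence gives
\[
\PP\big(\Phi(0,\xi'')>\varepsilon,\ W''\le a\big)\,\PP(W'\le-a)\le\PP\big(\Phi(\xi',\xi'')-(W'+W'')_+>\varepsilon\big)\to0 .
\]
Since $a$ is arbitrary, $\Phi(0,\xi'')\to0$ in probability. By symmetry, so does $\Phi(0,-\xi'')$. Subadditivity then yields
\[
|\Phi(\xi',\xi'')-\Phi(\xi',-\xi'')|\le2\max\{\Phi(0,\xi''),\Phi(0,-\xi'')\}\to0 .
\]
The pair $(\xi',-\xi'')$ has the same law as $(\xi',\xi'')$. We conclude that $(W'+W'')_+-(W'-W'')_+\to0$ in probability. This is a contradiction, because that variable is not almost surely zero and its law does not depend on $T$. \qed

\subsection{A two-point bound}

The ERM is a random target, but it is determined by the function $f$ and the observed gradients. This allows a variant of Le Cam's two-point method. Write $\bar\xi_t=\frac1t\sum_{s\le t}\xi_s$.

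\begin{lemma}\label{lem:twopoint}
Let $|\theta|\le2$, and let $\pi$ be a $C^2$ function with $\pi(\theta)=0$, $|\pi'|\le\frac12$ and $|\pi''|\le1$. Define two problems in $\mathcal F$ by $f_0'(x)=x-\theta$ and $f_1'(x)=x-\theta+\pi(x)$. Fix $t\le T$ and $\Delta>0$. Suppose that, under $f_0$, with probability at least $p$,
\begin{equation}\label{eq:event}
\sum_{s=1}^T\pi(q_s)^2\le\frac p2\qquad\text{and}\qquad\Big|\frac1t\sum_{s=1}^t\pi(q_s)-\pi(\theta-\bar\xi_t)\Big|\ge\Delta .
\end{equation}
Then $\E|\hat x_t-\erm_t|^2\ge p\Delta^2/100$ for one of the two problems.
\end{lemma}

\begin{proof}
Let $u_s$ be the observed gradients. Under $f_i$, the ERM is the root $X_i$ of
\[
G_i(x):=f_i'(x)+\frac1t\sum_{s\le t}\big(u_s-f_i'(q_s)\big).
\]
Both $X_0$ and $X_1$ are functions of the transcript, which consists of the seed, the queries and the answers. Under $f_0$ we have $X_0=\theta-\bar\xi_t$ and $G_1(X_0)=\pi(X_0)-\frac1t\sum_{s\le t}\pi(q_s)$. Since $0<G_1'\le\frac32$, the event \eqref{eq:event} implies $|X_1-X_0|\ge2\Delta/3$.

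Under $f_0$, the log-likelihood ratio of the transcript is $\sum_s\pi(q_s)\xi_s-\frac12\sum_s\pi(q_s)^2$. Stop the first sum just before $\sum_s\pi(q_s)^2$ exceeds $p/2$. The stopped martingale has second moment at most $p/2$, so it ends below $-1$ with probability at most $p/2$. Thus, with probability at least $p/2$ under $f_0$, the event \eqref{eq:event} holds and the likelihood ratio is at least $e^{-5/4}$. Since $(\hat x_t-X_0)^2+(\hat x_t-X_1)^2\ge\frac12(X_1-X_0)^2$, the two risks sum to at least
\[
\frac p2\cdot e^{-5/4}\cdot\frac12\Big(\frac{2\Delta}3\Big)^2\ge\frac{p\Delta^2}{50}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

For $0<r\le1/2$, we use the functions
\[
\psi(x)=\frac{r^2x^2}{2(r^2+x^2)}\qquad\text{and}\qquad\chi(x)=r\tanh(x/r).
\]
Elementary calculus gives
\begin{gather*}
\tfrac14\min\{x^2,r^2\}\le\psi(x)\le\tfrac12\min\{x^2,r^2\},\qquad|\psi'|\le r,\qquad|\psi''|\le1,\\
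|\chi(x)|\le\min\{|x|,r\},\qquad|\chi(x)-x|\le|x|^3/r^2,\qquad|\chi'|\le1,\qquad|\chi''|\le1/r .
\end{gather*}
We also use $\PP(t\bar\xi_t^2>4)\le0.05$. Throughout, $T$ is sufficiently large.

\medskip\noindent
\textbf{Part (i).} Let $r=T^{-1/4}$. Draw $\theta\sim\mathcal N(0,1)$ and run the method on $f_0'(x)=x-\theta$. Each answer is equivalent to an observation of $\theta-\xi_s$. When $q_t$ is chosen, the posterior of $\theta$ is therefore Gaussian with variance $1/t$. Call $t$ \emph{close} if $|q_t-\theta|\le1/(8\sqrt t)$. Each $t$ is close with probability at most $1/(4\sqrt{2\pi})<0.1$.

Let $\Lambda=\sum_{\sqrt T\le t\le T}1/t\ge\frac12\log T-1$. By Markov's inequality, with probability at least $0.8$, the close indices contribute at most $\Lambda/2$ to this sum. In that case, since $1/t\le r^2$ for $t\ge\sqrt T$,
\[
\sum_{t=1}^T\psi(q_t-\theta)\ge\frac14\cdot\frac1{64}\cdot\frac\Lambda2=\frac\Lambda{512}.
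\]
With probability at least $0.7$, this inequality holds together with $|\theta|\le2$ and $T\bar\xi_T^2\le4$. We can therefore fix $\theta\in[-2,2]$ for which the conditional probability of these events is at least $1/2$.

Take $\pi(x)=\psi(x-\theta)$. Then $\sum_t\pi(q_t)^2\le Tr^4/4=1/4$ always. On the above events, $\pi(\theta-\bar\xi_T)\le2/T$. Lemma~\ref{lem:twopoint} applies with $t=T$, $p=1/2$ and $\Delta=(\Lambda/512-2)/T$, which proves (i).

\medskip\noindent
\textbf{Part (ii).} Let $\theta=0$, $r=T^{-1/8}$ and $\eta=1/640$. Define
\[
Q=\sum_{s=1}^T\min\{q_s^2,r^2\},\qquad Q_0=\eta T^{1/4},
\]
so that $r^2Q_0=\eta$. All probabilities below are under $f_0$. We distinguish two cases.

\emph{Case 1: $\PP(Q\ge Q_0)\ge0.1$.} Then $\PP(Q\ge Q_0,\ T\bar\xi_T^2\le4)\ge1/20$. Hence, for some integer $j\ge0$, the event
\[
\{4^jQ_0\le Q<4^{j+1}Q_0,\quad T\bar\xi_T^2\le4\}
\]
has probability at least $p:=2^{-j}/40$. Take $\pi=\lambda\psi$ with $\lambda=2^{-j}\sqrt p\le1$. On this event,
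\[
\sum_s\pi(q_s)^2\le\frac{\lambda^2r^2Q}4\le\eta p,\qquad
\frac1T\sum_s\pi(q_s)-\pi(-\bar\xi_T)\ge\frac\lambda T\Big(\frac{4^jQ_0}4-2\Big)\ge\frac{\lambda4^jQ_0}{8T}=:\Delta .
\]
We have $p\Delta^2=(Q_0/(320T))^2$, which is a constant multiple of $T^{-3/2}$ independent of $j$. Lemma~\ref{lem:twopoint} gives the claim with $t=T$.

\emph{Case 2: $\PP(Q<Q_0)>0.9$.} Let $W=\lceil T^{3/4}\rceil$. The interval $[T/2,T]$ contains at least $T^{1/4}/4$ disjoint blocks $(a,a+W]$ with integer end points. One of these blocks satisfies
\[
\E\Big[\mathbf 1_{\{Q<Q_0\}}\sum_{a<s\le a+W}\chi(q_s)^2\Big]\le4\eta .
\]
By Markov's inequality, with probability at least $0.8$, we have $Q<Q_0$ and this block sum is at most $1/16$. The Cauchy--Schwarz inequality then gives $|\sum_{a<s\le a+W}\chi(q_s)|\le\sqrt W/4$. On the other hand, $|\sum_{a<s\le a+W}\xi_s|\ge\sqrt W/2$ with probability at least $0.6$.

Define $Y_t=\sum_{s\le t}(\xi_s+\chi(q_s))$. With probability at least $0.4$, we have both $Q<Q_0$ and $|Y_{a+W}-Y_a|\ge\sqrt W/4$. Hence, for one fixed $t\in\{a,a+W\}$, the event
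\[
\{Q<Q_0,\quad|Y_t|\ge\sqrt W/8,\quad t\bar\xi_t^2\le4\}
\]
has probability at least $p:=0.15$. Take $\pi=r\chi$. On this event, $\sum_s\pi(q_s)^2\le r^2Q_0=\eta\le p/2$. Since $\chi$ is odd, we also have
\[
\Big|\frac1t\sum_{s\le t}\pi(q_s)-\pi(-\bar\xi_t)\Big|=r\Big|\frac{Y_t}t+\chi(\bar\xi_t)-\bar\xi_t\Big|\ge r\Big(\frac{T^{-5/8}}8-\frac{8}{t^{3/2}r^2}\Big)\ge\frac{T^{-3/4}}{16}.
\]
Lemma~\ref{lem:twopoint} again gives the claim.

\medskip\noindent
\textbf{Part (iii).} Let $K=2N+2$. For orthonormal vectors $e_1,\dots,e_K$, define the subspaces
\begin{align*}
\mathcal G&=\{x:\ip x{e_k-e_{k+1}}=0\text{ for all odd }k<K\},\\
\mathcal H&=\{x:\ip x{e_k-e_{k+1}}=0\text{ for all even }k<K\}.
\end{align*}
Take $\tilde f(x,\xi)=f(x)=\frac12\norm{x-e_1/\sqrt K}^2$, $g=\dist(\cdot,\mathcal G)$ and $h=\dist(\cdot,\mathcal H)$. The point $\xs=K^{-3/2}\sum_ke_k$ lies in $\mathcal G\cap\mathcal H$ and satisfies
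\[
-\nabla f(\xs)=\frac1{\sqrt K}\sum_{k<K}\Big(1-\frac kK\Big)(e_k-e_{k+1}).
\]
The odd terms form a vector in $\mathcal G^\perp$ of norm at most one. The even terms form a vector in $\mathcal H^\perp$ of norm at most one. These vectors are subgradients of $g$ and $h$ at $\xs$. Thus $\xs$ is the solution, and it is also the ERM.

Fix $e_1$, which determines $f$, and choose the remaining vectors while the method runs. At the $i$th proximal query, choose $e_{i+1}$ orthogonal to $e_1,\dots,e_i$ and to the first $i$ proximal query points. All later vectors will be orthogonal to these points as well. The projections of the $i$th query point onto $\mathcal G$ and $\mathcal H$ then depend only on $e_1,\dots,e_{i+1}$. The prox-operator of a distance function is determined by the query and its projection, so the answers are consistent with the final instance.

When the method stops, at least $K/2$ vectors remain to be chosen. Take them orthogonal to the earlier vectors, to all proximal query points, and to $\hat x_T$. This is possible because $n\ge3N+3$. Then
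\[
\norm{\hat x_T-\xs}\ge K^{-3/2}\sqrt{K/2}\ge\frac1{3N+3}.
\]
This completes the proof. \qed

\end{document}
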